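# A Short Proof of Double Robustness for Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller (2022) identifies the quantile treatment effect on the treated (QTT) by a formula that remains valid when one of two nuisance functions is wrong. He also shows that the sample version of its doubly-robust part is asymptotically normal and efficient. I give short, self-contained proofs of these results, built on one pointwise identity. They use no copula densities, empirical process theory, kernel expansions or sample splitting, and they cover both of Miller's first steps, parametric and nonparametric. I also show by counterexample that two of his printed statements must be read with the hypotheses that his proofs use.

## 1 Introduction

A difference-in-differences design recovers the average effect on the treated from the mean of their unobserved untreated change. Quantile effects require the whole distribution of that change, together with its dependence on the earlier outcome. Callaway and Li (2019) take the distribution from the control group and the dependence from the treated group's past.

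The main theorem of Miller (2022), his Theorem 1, makes this construction doubly robust: it is enough to specify correctly either the propensity score or the conditional cdf of the untreated change. His Theorems 2 and 3 give the efficient influence function and the limiting distribution for the doubly-robust part. In this paper I reprove all three and keep his numbering.

First, I write the moment function as the infeasible function that one would like to average, plus the product of a treatment residual and an outcome residual. The residuals are conditionally independent, so double robustness follows without separate cases. One more chain of equalities identifies the QTT. The same product then gives the efficient influence function.

Next, I insert the estimated nuisance functions into the product, which leaves exactly three remainders. One is a product of two estimation errors. Another is conditionally centered, because the propensity score is fitted without using outcomes. The last is small because deleting one observation barely moves a weighted average.

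Finally, I record two corrections. Miller prints the copula assumption conditionally on covariates, while the result he invokes needs it unconditionally. He also states Theorem 3 under a rate condition alone, while proving it for particular first-step estimators. Both literal statements are false, and I prove the versions that his arguments address. His Theorems 4 and 5, which adapt the process limit and bootstrap results of Callaway and Li, are not reproved here.

### 1.1 Literature Review

Miller cites the copula half of Theorem 1 from Callaway and Li (2019), whose proof changes variables in an integral of copula densities. Callaway, Li, and Oka (2018) argue more directly with ranks in a related model, and Ciaccio (2024) presents both routes. I use their rank idea. Only the observed pre-treatment pair is converted to ranks here, so the unobserved change needs no continuity assumption.

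The other half is augmented inverse probability weighting (Robins, Rotnitzky, and Zhao, 1994), which Miller verifies in two cases. Writing such a moment as a full-data term plus a product of residuals is a known device; see Lunceford and Davidian (2004). The treatment residual below is, up to sign, the weight of Abadie (2005), and Sant'Anna and Zhao (2020) use a product form for the average effect. For Theorem 1 alone, the saving over the best combination of these arguments is modest. Influence functions of this type go back to Hahn (1998), and reading one off a second-order bias formula is standard (Kennedy, 2022).

The larger saving is in Theorem 3. Miller's nonparametric proof uses a nine-term Taylor expansion, bracketing entropy for Hölder classes, and the kernel analysis of Rothe and Firpo (2019). His parametric proof expands each component of the estimator separately. I know of three general alternatives:

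- Cross-fitting (Chernozhukov et al., 2018) gives a short proof, but for a different estimator.
- The Donsker approach, reviewed by Kennedy (2022), requires control of function classes containing both nuisance estimates.
- The stability theorem of Chen, Syrgkanis, and Austern (2022) would require leave-one-out bounds for both estimates, including the implicitly defined sieve logit.

I avoid any analysis of the sieve logit by conditioning on treatments and covariates. Athey, Imbens, and Wager (2018) use such conditioning for balancing weights, and Shah and Peters (2020) use it for products of residuals. For the kernel estimator I borrow the double-centering step of Chen, Syrgkanis, and Austern, and prove what is needed in place.

### 1.2 Structure of the Paper

Section 2 gives the model and the identification theorem. Section 3 defines the estimator, Section 4 states its large-sample properties, and Section 5 concludes. The first-step conditions are in Appendix A, the proofs in Appendix B, and the counterexamples in Appendix C.

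## 2 Assumptions and Setting

### 2.1 Setting

Outcomes are recorded in periods $t-2$, $t-1$ and $t$. Units with $D=1$ are treated in period $t$ only, and units with $D=0$ are never treated. The potential outcomes in the last period are $Y_{1t}$ and $Y_{0t}$, and the covariates $X$ take values in $\mathcal X$. Put $\Delta Y_s=Y_s-Y_{s-1}$ and $\Delta Y_{0t}=Y_{0t}-Y_{t-1}$.

For any random variable $A$, I write
$$F_A(z)=P(A\le z\mid D=1),\qquad Q_A(u)=\inf\{z:F_A(z)\ge u\}.$$
Thus every $F_A$ and $Q_A$ refers to the treated group. The target is
$$QTT(\tau)=Q_{Y_{1t}}(\tau)-Q_{Y_{0t}}(\tau),\qquad 0<\tau<1.$$

### 2.2 Identification Assumptions

A copula of a pair $(A,B)$ among the treated is a cdf $C$ on $[0,1]^2$, with uniform margins, such that
$$P(A\le z_1,B\le z_2\mid D=1)=C(F_A(z_1),F_B(z_2))\quad\text{for all }z_1,z_2.$$

**Assumption ID.1.** The pairs $(\Delta Y_{0t},Y_{t-1})$ and $(\Delta Y_{t-1},Y_{t-2})$ have a common copula $C$ among the treated.

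This is the hypothesis of Theorem 1 of Callaway and Li (2019), on which Miller's proof rests. His display of the assumption also conditions on $X$. Example 1 in Appendix C shows that his formula fails under that reading.

**Assumption ID.2.** $\Delta Y_{0t}$ and $D$ are independent given $X$.

**Assumption ID.3.** $F_{\Delta Y_{t-1}}$ and $F_{Y_{t-2}}$ are continuous.

Miller's ID.3 is stronger. It asks four variables to have densities that are bounded above and away from zero on their supports.

**Assumption ID.4.** The sample consists of $n$ independent copies of $(Y_t,Y_{t-1},Y_{t-2},X,D)$. Here $Y_t=DY_{1t}+(1-D)Y_{0t}$, and the earlier outcomes are untreated.

**Assumption ID.5.** $p:=P(D=1)>0$, and $e(x):=P(D=1\mid X=x)<1$ on $\mathcal X$.

### 2.3 Identification

Fix $y\in\mathbb R$, and let
$$Z=\mathbb 1\{\Delta Y_{0t}\le y\},\qquad m(X)=E[Z\mid X].$$
Let $\pi<1$ and $\mu$ be working versions of $e$ and $m$. Suppressing the argument $X$, Miller's moment function is
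$$\phi(\pi,\mu)=\frac{(1-D)\pi}{1-\pi}\,\mathbb 1\{\Delta Y_t\le y\}-\left(\frac{(1-D)\pi}{1-\pi}-D\right)\mu .$$

**Theorem 1.** Let ID.1–ID.5 hold. If $\phi(\pi,\mu)$ is integrable and either $\pi=e$ a.s. or $\mu=m$ a.s., then
$$F_{\Delta Y_{0t}}(y)=E[\phi(\pi,\mu)]/p. \tag{1}$$
Moreover, for every $y$,
$$F_{Y_{0t}}(y)=P\Big(Q_{\Delta Y_{0t}}\big(F_{\Delta Y_{t-1}}(\Delta Y_{t-1})\big)+Q_{Y_{t-1}}\big(F_{Y_{t-2}}(Y_{t-2})\big)\le y\ \Big|\ D=1\Big). \tag{2}$$
Hence $QTT(\tau)=Q_{Y_t}(\tau)-Q_{Y_{0t}}(\tau)$ is identified.

Integrability only says that (1) makes sense. It is automatic when $\pi=e$ and $\mu$ is bounded, since $E[(1-D)e/(1-e)]=p$.

The identity behind (1), and behind the rest of the paper, is
$$\boxed{\ \phi(\pi,\mu)=DZ+a_\pi\,(Z-\mu),\qquad a_\pi=\frac{\pi-D}{1-\pi}.\ } \tag{3}$$
The term $DZ$ is what one would average if the counterfactual change were observed. A correct $\pi$ centers the first factor of the product, and a correct $\mu$ centers the second.

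## 3 Estimation

Write $\mathbb P_n$ for the sample average and $\hat p=\mathbb P_nD$. From now on, a bare $F$ stands for the number $F_{\Delta Y_{0t}}(y)$. Miller estimates it by
$$\hat F=\mathbb P_n\,\phi(\hat\pi,\hat\mu)/\hat p,$$
where $\hat\pi$ and $\hat\mu$ are fitted on the same sample. His QTT estimator inserts $\hat F$, as a function of $y$, into the sample analogue of (2).

He considers two first steps. One uses smooth parametric models. The other pairs the sieve logit of Hirano, Imbens, and Ridder (2003) with the kernel cdf estimator of Li and Racine (2008). Assumptions P and K in Appendix A cover these two choices.

## 4 Asymptotic Properties

In this section $e\le1-\epsilon$ for some $\epsilon>0$. Miller imposes this bound for both first steps, in his P.1 and NP.6. Define
$$\psi=\big(\phi(e,m)-DF\big)/p.$$
This variable is bounded, and it has mean zero by (1). As in Miller's paper, efficiency refers to the model for $(Y_t,Y_{t-1},D,X)$ under ID.2 and overlap.

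**Theorem 2.** In this model, $\psi$ is the efficient influence function for $F$.

The limiting distribution uses Miller's rate condition.

**Assumption NP.1.** Both $\sup_{\mathcal X}|\hat\pi-e|$ and $\sup_{\mathcal X}|\hat\mu-m|$ are $o_p(n^{-1/4})$.

**Theorem 3.** Let ID.2, ID.4 and ID.5 hold.

(i) Suppose that $\hat\pi$ and $\hat\mu$ converge uniformly in probability to bounded nonrandom functions $\pi$ and $\mu$, with $\sup\pi<1$. If $\pi=e$ or $\mu=m$, then $\hat F\xrightarrow{p}F$.

(ii) Under NP.1 and either Assumption P or Assumption K,
$$\sqrt n(\hat F-F)=\sqrt n\,\mathbb P_n\psi+o_p(1)\xrightarrow{d}N(0,E[\psi^2]).$$

By Theorem 2, the variance in (ii) is the efficiency bound.

## 5 Conclusion

Double robustness, efficiency and asymptotic normality all come from identity (3). The only limit theory needed is the law of large numbers, the central limit theorem and Slutsky's lemma. The proof also shows that the sieve logit plays no special role. Any propensity score estimator that meets the rate condition and uses only treatments and covariates can accompany the kernel cdf estimator, without sample splitting.

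## References

Abadie, Alberto (2005). "Semiparametric difference-in-differences estimators". In: *Review of Economic Studies* 72.1, pp. 1–19.

Athey, Susan, Guido W. Imbens, and Stefan Wager (2018). "Approximate residual balancing: debiased inference of average treatment effects in high dimensions". In: *Journal of the Royal Statistical Society B* 80.4, pp. 597–623.

Callaway, Brantly and Tong Li (2019). "Quantile treatment effects in difference in differences models with panel data". In: *Quantitative Economics* 10.4, pp. 1579–1618.

Callaway, Brantly, Tong Li, and Tatsushi Oka (2018). "Quantile treatment effects in difference in differences models under dependence restrictions and with only two time periods". In: *Journal of Econometrics* 206.2, pp. 395–413.

Chen, Qizhao, Vasilis Syrgkanis, and Morgane Austern (2022). "Debiased machine learning without sample-splitting for stable estimators". arXiv:2206.01825.

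Chernozhukov, Victor et al. (2018). "Double/debiased machine learning for treatment and structural parameters". In: *Econometrics Journal* 21.1, pp. C1–C68.

Ciaccio, Andrea (2024). "Distributional difference-in-differences models with multiple time periods". arXiv:2408.01208.

Hahn, Jinyong (1998). "On the role of the propensity score in efficient semiparametric estimation of average treatment effects". In: *Econometrica* 66.2, pp. 315–331.

Hirano, Keisuke, Guido W. Imbens, and Geert Ridder (2003). "Efficient estimation of average treatment effects using the estimated propensity score". In: *Econometrica* 71.4, pp. 1161–1189.

Kennedy, Edward H. (2022). "Semiparametric doubly robust targeted double machine learning: a review". arXiv:2203.06469.

Li, Qi and Jeffrey S. Racine (2008). "Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data". In: *Journal of Business & Economic Statistics* 26.4, pp. 423–434.

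Lunceford, Jared K. and Marie Davidian (2004). "Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study". In: *Statistics in Medicine* 23.19, pp. 2937–2960.

Miller, Benjamin I. (2022). "Doubly-robust quantile treatment effect estimation". Working paper, version of October 14, 2022.

Robins, James M., Andrea Rotnitzky, and Lue Ping Zhao (1994). "Estimation of regression coefficients when some regressors are not always observed". In: *Journal of the American Statistical Association* 89.427, pp. 846–866.

Rothe, Christoph and Sergio Firpo (2019). "Properties of doubly robust estimators when nuisance functions are estimated nonparametrically". In: *Econometric Theory* 35.5, pp. 1048–1087.

Sant'Anna, Pedro H. C. and Jun Zhao (2020). "Doubly robust difference-in-differences estimators". In: *Journal of Econometrics* 219.1, pp. 101–122.

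Shah, Rajen D. and Jonas Peters (2020). "The hardness of conditional independence testing and the generalised covariance measure". In: *Annals of Statistics* 48.3, pp. 1514–1538.

# Appendices

## A Assumptions for Nuisance Function Estimation

**Assumption P.** $(\hat\pi,\hat\mu)=(\pi_{\hat\theta},\mu_{\hat\theta})$, where $\theta$ is finite-dimensional, $(\pi_{\theta_0},\mu_{\theta_0})=(e,m)$, and $\hat\theta-\theta_0=O_p(n^{-1/2})$. On a ball $B$ around $\theta_0$, the functions $\pi_\theta<1$ and $\mu_\theta$ are a.s. continuously differentiable in $\theta$. With $\phi_\theta=\phi(\pi_\theta,\mu_\theta)$, we have $E\sup_B\|\nabla\phi_\theta\|<\infty$.

This retains only part of Miller's P.1–P.3, with both models correctly specified as in his Theorem 3.

**Assumption K.** $\hat\pi$ is computed from $(D_i,X_i)_{i\le n}$ alone, and
$$\hat\mu(x)=\frac{\sum_j(1-D_j)K_n(x,X_j)\,G_n(\Delta Y_{jt})}{\sum_j(1-D_j)K_n(x,X_j)},\qquad 0/0:=0.$$
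Here $K_n$ and $G_n$ are nonrandom functions with values in $[0,1]$, and
$$q_n:=\inf_{x\in\mathcal X}E[(1-D)K_n(x,X)]\quad\text{satisfies}\quad\sqrt n\,q_n\to\infty .$$

Miller's nonparametric first step has this form. The sieve logit likelihood involves only treatments and covariates. For $K_n$, take his product kernel with bandwidth $h$ in $d$ covariates, rescaled to be at most one. For $G_n$, take his smoothed indicator of $\{\Delta Y_t\le y\}$.

The condition on $q_n$ also holds in his setting. We have $E[(1-D)K_n(x,X)]\ge\epsilon E[K_n(x,X)]$, and the right side is a constant times $h^d$ times the mean of the kernel density estimate at $x$. His Proposition 5 is derived with that mean bounded away from zero, so $q_n\ge ch^d$ for some $c>0$. He obtains NP.1 from the rate $(\log n/(nh^d))^{1/2}+h^2$, which is $o(n^{-1/4})$ only if $\sqrt n\,h^d\to\infty$.

## B Proofs of Theorems in Main Text

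### Proof of Theorem 1

Controls have $\Delta Y_t=\Delta Y_{0t}$, and $(1-D)\pi/(1-\pi)=D+a_\pi$. Hence $\phi(\pi,\mu)=(D+a_\pi)Z-a_\pi\mu$, which is (3). By ID.2, the factors $a_\pi$ and $Z-\mu$ are independent given $X$, so
$$E[\phi(\pi,\mu)]=p\,F_{\Delta Y_{0t}}(y)+E\left[\frac{(\pi-e)(m-\mu)}{1-\pi}\right]. \tag{4}$$
This proves (1).

For (2), condition throughout on $D=1$, and let $U=F_{\Delta Y_{t-1}}(\Delta Y_{t-1})$ and $V=F_{Y_{t-2}}(Y_{t-2})$. If $H$ is a continuous cdf and $0<u<1$, then $\{H\le u\}$ is a half-line $(-\infty,z]$ with $H(z)=u$. So by ID.3 and the definition of a copula, $(U,V)$ has cdf $C$. For any $A$ and $0<u<1$, we have $Q_A(u)\le z$ exactly when $u\le F_A(z)$. Therefore, by ID.1,
$$P\big(Q_{\Delta Y_{0t}}(U)\le z_1,\ Q_{Y_{t-1}}(V)\le z_2\big)=C\big(F_{\Delta Y_{0t}}(z_1),F_{Y_{t-1}}(z_2)\big)=P\big(\Delta Y_{0t}\le z_1,\ Y_{t-1}\le z_2\big).$$
The two pairs have the same law, and so do their sums. This is (2). Finally, $Y_t=Y_{1t}$ among the treated. $\square$

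### Proof of Theorem 2

ID.2 does not restrict the law $P$ of $(Y_t,Y_{t-1},D,X)$, because treated units can always be assigned the controls' conditional law of $\Delta Y_{0t}$ given $X$. So for any bounded mean-zero function $s$ of these variables, $dP_\lambda=(1+\lambda s)\,dP$ lies in the model for small $\lambda$.

This tilt changes every conditional probability by $O(\lambda)$, uniformly. In particular, $e_\lambda-e$ and $m_\lambda-m$ are $O(\lambda)$. Applying (4) under $P_\lambda$ with $(\pi,\mu)=(e,m)$ gives
$$\lambda\,p\,E[\psi s]=p\,E_\lambda[\psi]=p_\lambda(F_\lambda-F)+O(\lambda^2).$$
Hence $dF_\lambda/d\lambda=E[\psi s]$ at $\lambda=0$. The scores $s$ are dense among mean-zero square-integrable functions. Thus $\psi$ is the only mean-zero gradient, and so it is the efficient one. $\square$

### Proof of Theorem 3

In (i), uniform convergence gives $\mathbb P_n[\phi(\hat\pi,\hat\mu)-\phi(\pi,\mu)]=o_p(1)$. The law of large numbers and (4) finish the proof.

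In (ii), we have
$$\hat p(\hat F-F)=p\,\mathbb P_n\psi+R,\qquad R=\mathbb P_n[\phi(\hat\pi,\hat\mu)-\phi(e,m)].$$
By the central limit theorem and Slutsky's lemma, it suffices to show that $R=o_p(n^{-1/2})$. Write $a=a_e$, so that $E[a\mid X]=0$ and $|a|\le1/\epsilon$.

**Parametric case.** By (3),
$$\nabla\phi_{\theta_0}=\frac{(1-D)(Z-m)}{(1-e)^2}\,\nabla\pi_{\theta_0}-a\,\nabla\mu_{\theta_0},$$
which has mean zero given $X$. Let $\omega_n$ be the supremum of $\|\nabla\phi_\theta-\nabla\phi_{\theta_0}\|$ over $\|\theta-\theta_0\|\le n^{-1/4}$. Dominated convergence gives $E\omega_n\to0$. With probability tending to one, the mean value theorem gives
$$|R|\le\|\hat\theta-\theta_0\|\,\big(\|\mathbb P_n\nabla\phi_{\theta_0}\|+\mathbb P_n\omega_n\big)=O_p(n^{-1/2})\,o_p(1).$$

**Nonparametric case.** Write $\hat a=a_{\hat\pi}$. By (3), $R=R_1-R_2-R_3$, where
$$R_1=\mathbb P_n[(\hat a-a)(Z-m)],\qquad R_2=\mathbb P_n[(\hat a-a)(\hat\mu-m)],\qquad R_3=\mathbb P_n[a(\hat\mu-m)].$$
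Since
$$\hat a-a=\frac{(1-D)(\hat\pi-e)}{(1-\hat\pi)(1-e)},$$
NP.1 gives $b_n:=\max_i|\hat a_i-a_i|=o_p(n^{-1/4})$, and hence $R_2=o_p(n^{-1/2})$.

*The term $R_1$.* Only controls contribute. Condition on $(D_i,X_i)_{i\le n}$. This fixes every $\hat a_i-a_i$, while the controls' residuals $Z_i-m(X_i)$ are independent, bounded by one, and centered by ID.2. The conditional probability that $\sqrt n|R_1|>\eta$ is therefore at most $\min(1,b_n^2/\eta^2)$. The expectation of this bound tends to zero for every $\eta>0$.

*The term $R_3$.* Put $k_{ij}=(1-D_j)K_n(X_i,X_j)$ and $N_i=\sum_{j\ne i}k_{ij}$. Given $X_1$, the sum $N_1$ has independent terms in $[0,1]$, mean $\nu\ge(n-1)q_n$, and variance at most $\nu$. Chebyshev's inequality gives $P(N_1<\nu/2\mid X_1)\le4/\nu$. Hence
$$\rho_n:=E\frac1{1+N_1}\le\frac6{(n-1)q_n}=o(n^{-1/2}).$$

Let $g_i$ be the error $\hat\mu(X_i)-m(X_i)$ when observation $i$ is deleted from both sums defining $\hat\mu$. Let $g_{ij}$ be that error when $j$ is deleted as well. Deleting a term from a weighted average of numbers in $[0,1]$ moves the average by at most that term's share of the total weight. Since $k_{ij}\le1$, it follows that
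$$|\hat\mu(X_i)-m(X_i)-g_i|\le\frac1{1+N_i}, \tag{5}$$
$$\sum_{j\ne i}(g_i-g_{ij})^2\le\sum_{j\ne i}\Big(\frac{k_{ij}}{N_i}\Big)^2\le\min\Big(1,\frac1{N_i}\Big)\le\frac2{1+N_i}. \tag{6}$$

By (5), $\sqrt nR_3$ differs from $S=n^{-1/2}\sum_ia_ig_i$ by at most $\sqrt n\rho_n/\epsilon\to0$ in $L^1$. By (5) and NP.1, $g_1\xrightarrow{p}0$. As $|g_1|\le1$, this gives $Eg_1^2\to0$.

It remains to bound the cross terms of $ES^2$. The variable $a_1$ has mean zero given $X_1$ and observations $2,\dots,n$. These determine $a_2$, $g_1$, $g_{12}$ and $g_{21}$. Thus $a_1a_2g_1g_{21}$ and $a_1a_2g_{12}g_{21}$ have mean zero, and by symmetry so does $a_1a_2g_{12}g_2$. By the Cauchy–Schwarz inequality and exchangeability,
$$E[a_1a_2g_1g_2]=E[a_1a_2(g_1-g_{12})(g_2-g_{21})]\le\epsilon^{-2}E(g_1-g_{12})^2 .$$
Using exchangeability again, and then (6),
$$ES^2\le\epsilon^{-2}\Big(Eg_1^2+E\sum_{j\ne1}(g_1-g_{1j})^2\Big)\le\epsilon^{-2}\big(Eg_1^2+2\rho_n\big)\to0 .$$
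Hence $R_3=o_p(n^{-1/2})$. $\square$

**Remark.** Miller also considers dividing the control weights by $\hat l=\mathbb P_n[D+\hat a]$ instead of $\hat p$. This changes $\hat F$ by
$$(\hat l^{-1}-\hat p^{-1})\;\mathbb P_n[(D+\hat a)(Z-\hat\mu)].$$
At the true nuisance functions each factor is $O_p(n^{-1/2})$, so under NP.1 each is $o_p(n^{-1/4})$. Theorem 3(ii) therefore holds for that estimator too.

## C Counterexamples

In both examples, $D$ is Bernoulli$(1/2)$, $\xi$ is uniform on $(0,1)$, and $D,\xi,X$ are independent. Thus ID.2 and ID.5 hold, and sampling follows ID.4.

**Example 1 (formula (2) fails under conditional copula stability).** Let $X$ be Bernoulli$(1/2)$, and set
$$Y_{t-2}=X+\xi,\qquad Y_{t-1}=2(X+\xi),\qquad Y_{0t}=Y_{1t}=2+4\xi .$$
Then $\Delta Y_{t-1}=X+\xi$ and $\Delta Y_t=\Delta Y_{0t}=2(1-X+\xi)$. The variables $Y_{t-2}$ and $\Delta Y_{t-1}$ are uniform on $(0,2)$, while $Y_{t-1}$ and $\Delta Y_t$ are uniform on $(0,4)$. So Miller's stronger ID.3 holds. Given $X$, all four increase strictly in $\xi$, so both conditional copulas equal $\min(u,v)$.

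In (2), both ranks equal $(X+\xi)/2$, so the right side is the uniform cdf on $(0,8)$. But $Y_{0t}$ is uniform on $(2,6)$. The formula returns $QTT(\tau)=2-4\tau$, although the treatment has no effect.

The conditional assumption does support a different formula, a variant that Callaway and Li (2019) also consider. Suppose ID.3 holds given $X$ as well. Apply the proof of (2) under $P(\cdot\mid X,D=1)$, and average over $X$ given $D=1$. This gives (2) with every cdf and quantile function on its right side conditioned on $X$. By ID.2, the conditional cdf of $\Delta Y_{0t}$ is that of the controls, so the QTT is still identified.

**Example 2 (NP.1 alone does not give asymptotic normality).** Let $X$ be uniform on $(0,1)$, and set $Y_{t-2}=\xi$, $Y_{t-1}=2\xi$ and $Y_{0t}=Y_{1t}=3\xi$. All of Miller's identification assumptions hold, under either reading of ID.1. At $y=1/2$ we have $e=m=1/2$. Take $\hat\pi=1/2$ and
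$$\hat\mu(x)=\tfrac12+\tfrac12n^{-1/3}\,\mathbb 1\{x=X_i\text{ for some }i\text{ with }D_i=0\}.$$
Then NP.1 holds. The $X_i$ are a.s. distinct and $a=1$ for controls, so (3) gives $R=-\tfrac12n^{-1/3}(1-\hat p)$. Therefore $\sqrt n(\hat F-F)\to-\infty$ in probability.
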